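\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Approximate Controllability of Superlinear Fractional Delay Inclusions
through a Nonlocal Control Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study Caputo inclusions of order $0<\alpha<1$ in a Hilbert space, with a single
control located in a nonlocal initial condition. The principal operator is densely
defined, quasi-$m$-dissipative and has compact resolvent. It may be nonlinear and
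multi-valued. If it is superlinear and coercive of order $m$, and the control operator
has dense range, we prove approximate controllability on every time interval, with any
finite-dimensional projection of the target attained exactly. We allow convex-valued
upper semi-continuous perturbations of time-weighted growth $r<m$, compact nonlocal terms
of arbitrary growth, and a class of bounded neutral terms. Without these terms, the
states reachable by a choice of the initial value form exactly the domain of the operator.
For linear operators, one of the two controllability conditions of Debbouche and Torres
suffices, and the perturbation may have any growth $r<1$. The theorem is false for $r=m$
and, in the superlinear case, for $\alpha=1$. As an example we treat a delay inclusion of
Allen--Cahn type.
\end{abstract}


\section{Introduction}

This paper deals with the fractional neutral inclusion
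\begin{equation}
\label{eq:sys}
D^{\alpha}_{t}[u-Gu](t)\in A[u-Gu](t)+F(t,u),\qquad t\in J=[0,a],
\end{equation}
together with the nonlocal control condition
\begin{equation}
\label{eq:nl}
u(0)+h(u)=u_{0}+B\mu .
\end{equation}
Here $D^\alpha_t$ is the Caputo derivative of order $0<\alpha<1$, and $u$ belongs to
$\cC=C(J,H)$, where $H$ is a real separable Hilbert space. The operator
$A:D(A)\subset H\to 2^H$ need not be linear or single-valued. The maps $G:\cC\to\cC$,
$F:J\times\cC\to 2^H$ and $h:\cC\to H$ act on whole trajectories, so they may contain
delays. The only control is the vector $\mu$ in a Hilbert space $U$, and $B:U\to H$ is
bounded and linear.

A Caputo equation retains its initial value as a source term at all later times. For this
reason, steering through the initial condition is quite different for $\alpha<1$ and for
$\alpha=1$. For the heat equation with a globally Lipschitz nonlinearity, the terminal states
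obtained by varying the initial value are dense \cite{FPZ}. Superlinear absorption destroys
this property: every solution of $u'=-u^3$ satisfies $|u(a)|\le(2a)^{-1/2}$. For linear
fractional diffusion, Sakamoto and Yamamoto \cite{SY} showed that the terminal states form
exactly $D(A)$, and Floridia, Li and Yamamoto \cite{FLY} treated nonsymmetric operators by a
Fredholm argument. Wu, Yang and Zhou \cite{WYZ} proved existence, uniqueness and stability for
the semilinear backward problem when the nonlinearity is globally Lipschitz and $a$ is small.

Nonlocal control conditions are due to Debbouche and Torres \cite{DT}, who considered
\begin{equation}
\label{eq:DT}
\begin{gathered}
D^{\alpha}_{t}[u(t)-g(t,u(\sigma(t)))]\in Au(t)+\int_0^t f(t,s,B_1\mu_1(\delta(s)))\,ds,\\
u(0)+h(u)=u_0+B_2\mu_2 .
\end{gathered}
\end{equation}
Their main theorem asserts approximate controllability when $A$ is the linear generator of a
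compact analytic semigroup, the nonlinear terms are uniformly bounded, and each of the two
controls satisfies the resolvent condition of \cite{BM}. Relaxation under nonlocal control
conditions was studied in \cite{DN}. For distributed controls, later work covers fractional
integro-differential inclusions \cite{MVRM}, nonlocal terms that are neither compact nor
Lipschitz \cite{M1}, and first-order neutral inclusions in Banach spaces \cite{JAM}.
Exact control of a finite-dimensional projection together with approximate control, a notion
found in \cite{Z}, is developed abstractly in \cite{M2}. All these controllability results
perturb a controllable linear system.

We show that for $\alpha<1$ no linear system is needed. Suppose that $A$ is densely defined
and quasi-$m$-dissipative, with compact resolvent and $0\in A0$, and that $F$, $G$, $h$ satisfy
the continuity, growth and compactness hypotheses of Section~\ref{sec:3}.
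\begin{itemize}
\item If $A$ is superlinear and coercive of order $m$, and $B$ has dense range, then
\eqref{eq:sys}--\eqref{eq:nl} is finite-approximately controllable for $F$ of any growth $r<m$
(Theorem~\ref{thm:main}). Neither $a$, nor the constant in the bound on $F$, nor the growth
of $h$ is restricted.
\item If $A$ is linear, the same theorem holds for $r<1$ under the resolvent condition on the
nonlocal control only. The semigroup need not be analytic or compact.
\item If $A$ is superlinear and $F$, $G$, $h$ vanish, the states reachable by a choice of
the initial value form exactly $D(A)$, for every $a>0$ (Theorem~\ref{thm:exact}). This extends
the existence part of the result of \cite{SY} to Allen--Cahn, porous medium and degenerate
$p$-Laplace equations.
\item The restrictions $r<m$ and, for superlinear $A$, $\alpha<1$ cannot be removed
(Proposition~\ref{prop:sharp}).
\end{itemize}
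On this scale, \cite{DT} corresponds to $m=1$ and $r=0$. For linear $A$, the neutral term of
\eqref{eq:DT} is a particular $G$ (Remark~\ref{rem:G}). For nonlinear $A$ we treat only the
form \eqref{eq:sys}, in which $A$ acts on $u-Gu$. Since \cite{DT} also admits $\alpha=1$ and
works in a fractional power space, we cover that setting separately in
Proposition~\ref{prop:DT}.

The main idea is that $D^\alpha_t u(a)$ contains the term $-a^{-\alpha}u(0)/\Gamma(1-\alpha)$.
When $A$ is superlinear, a large initial value is damped so quickly that the rest of
$D^\alpha_t u(a)$ is compact and of smaller order. One can then prescribe an element of
$Au(a)$ by a fixed point argument. Thus the absorption that obstructs controllability for
$\alpha=1$ produces it for $\alpha<1$.

Section~\ref{sec:2} contains the notion of solution and the auxiliary estimates. The
controllability theorems are stated and proved in Section~\ref{sec:3} and applied to a partial
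differential inclusion in Section~\ref{sec:4}. Section~\ref{sec:conc} lists some open questions.


\section{Preliminaries}
\label{sec:2}

We collect here the necessary facts on fractional derivatives \cite{Pod} and dissipative
operators \cite{Barbu}. The theory of nonlinear fractional evolution equations is developed in
\cite{Grip,GCL,Akagi}. We prove the estimates in the form we need, and claim no priority for
these auxiliary lemmas. They use the time scaling of B\'enilan and Crandall \cite{BC} (see
\cite{BGI} for regularizing effects in a fractional setting) and the iteration over scales of
Campanato and Caffarelli \cite{Caf}.

\begin{definition}
Put $I^\alpha f(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}f(s)\,ds$,
$k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and $\nu=-k'$, so that $I^\alpha k=1$. Every
$z\in C([0,b],H)$, $0<b\le a$, is extended by $z(t)=z(0)$ for $t<0$. Its Caputo derivative, in
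Marchaud's form, is
\begin{equation}
\label{eq:March}
\begin{split}
D^\alpha z(t)&=\int_0^\infty[z(t)-z(t-s)]\nu(s)\,ds\\
&=k(t)[z(t)-z(0)]+\int_0^t[z(t)-z(t-s)]\nu(s)\,ds,
\end{split}
\end{equation}
whenever the integral converges absolutely. We write $z\in X_b$ if
$$
[z]_b:=\sup_{0<t\le b,\ 0\le\theta<1}\frac{\|z(t)-z(\theta t)\|}{1-\theta}<\infty .
$$
\end{definition}

\begin{definition}
An operator $A^0$ is dissipative if, whenever $y_i\in A^0x_i$, $i=1,2$, there is a linear
functional $j$ of norm at most $1$ with $j(x_1-x_2)=\|x_1-x_2\|$ and $j(y_1-y_2)\le0$. It is
$m$-dissipative if, in addition, $I-A^0$ is onto.
\end{definition}

Our standing hypothesis is the following.
\begin{itemize}
\item[(H$_1$)] $D(A)$ is dense, $0\in A0$, $A^0=A-\omega I$ is $m$-dissipative for some
$\omega\ge0$, and $\cJ=(I-A^0)^{-1}$ maps bounded sets to relatively compact sets.
\end{itemize}
If $A$ is a linear operator, we allow $\|\cdot\|$ to be any norm equivalent to the Hilbert norm.
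Then (H$_1$) holds for every generator of a $C_0$-semigroup that has compact resolvent.

We recall from \cite[Chapter 3]{Barbu} that the graph of $A$ is closed, that the maps
$\cJ_n=(I-A^0/n)^{-1}$ are nonexpansive, and that $\cJ_nx\to x$ for all $x\in H$. The Yosida
approximations $A^0_n=n(\cJ_n-I)$ are Lipschitz and dissipative, $\|A^0_nx\|\le\|y\|$ for
$y\in A^0x$, and
\begin{equation}
\label{eq:Yos}
A_n^0x\in A^0\cJ_nx,\qquad \cJ_nx=\cJ(\cJ_nx-A^0_nx).
\end{equation}
We also use Gronwall's inequality: if $\phi\ge0$ is continuous and
$\phi\le c_1+c_2I^\alpha\phi$ on $[0,t]$, with constants $c_1,c_2\ge0$, then
$\phi(t)\le c_1E_\alpha(c_2a^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function.
In this section $C$ depends only on $\alpha$, $a$ and $\omega$.

\begin{lemma}
\label{lem:inv}
Let $z\in X_b$ and $\|z(t)-z(0)\|\le K$ on $[0,b]$. Then $D^\alpha z$ is continuous on $(0,b]$,
$$
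t^\alpha\|D^\alpha z(t)\|\le C[z]_b^\alpha K^{1-\alpha},
\qquad\text{and}\qquad z=z(0)+I^\alpha D^\alpha z .
$$
\end{lemma}

\begin{proof}
The first two claims follow from $\|z(t)-z(t-s)\|\le\min\{[z]_bs/t,2K\}$. For the third, assume
$z(0)=0$ and put $k_\eta=\min\{k,k(\eta)\}$. Then
$(k_\eta*z)'(t)=\int_\eta^\infty[z(t)-z(t-s)]\nu(s)\,ds$, which is dominated by a multiple of
$t^{-\alpha}$. Integrating and letting $\eta\to0$ gives $k*z=1*D^\alpha z$. Now apply
$I^\alpha$ and differentiate.
\end{proof}

Let $f$ be continuous on $(0,b]$, with $t^\alpha f(t)$ bounded. A \emph{strong solution with
forcing $f$} is a function $z\in X_b$ such that $D^\alpha z(t)\in Az(t)+f(t)$ for all
$t\in(0,b]$. The next lemma uses only the dissipativity of $A-\omega I$.

\begin{lemma}
\label{lem:comp}
\begin{itemize}
\item[(a)] Strong solutions $z_1,z_2$ with forcings $f_1,f_2$ satisfy
\begin{equation}
\label{eq:comp}
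\|z_1(t)-z_2(t)\|\le C\Bigl(\|z_1(0)-z_2(0)\|+\sup_{0<s\le t}I^\alpha\|f_1-f_2\|(s)\Bigr).
\end{equation}
\item[(b)] Let $z$ be a strong solution with forcing $f$. Suppose that $\|z(t)-z(0)\|\le K$ and
$\|f(t)-f(\theta t)\|\le K(1-\theta)t^{-\alpha}$ for $0<t\le b$ and $1/2\le\theta\le1$.
Then $[z]_b\le CK$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $w=z_1-z_2$ and $\phi=\|w\|$. Fix $t>0$ and take the functional $j$ given by
dissipativity at time $t$. Since $\phi(t)-\phi(t-s)\le j(w(t)-w(t-s))$, we have
$$
D^\alpha\phi(t)\le j(D^\alpha w(t))\le\omega\phi(t)+\|f_1(t)-f_2(t)\| .
$$
Apply Lemma~\ref{lem:inv} to the scalar function $\phi$, and then Gronwall's inequality.

(b) Let $P=\sup_t t^\alpha\|D^\alpha z(t)\|$. For $1/2\le\theta<1$, the function
$z(\theta\,\cdot)$ is a strong solution with initial value $z(0)$ and forcing
$f(\theta t)-(1-\theta^\alpha)(D^\alpha z)(\theta t)$. By (a),
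$$
\|z(t)-z(\theta t)\|\le C(1-\theta)(K+P).
$$
For $\theta<1/2$ the left side is at most $4K(1-\theta)$. Lemma~\ref{lem:inv} now gives
$[z]_b\le CK+C[z]_b^\alpha K^{1-\alpha}$. As $[z]_b<\infty$ and $\alpha<1$, the claim follows
from Young's inequality.
\end{proof}

\begin{lemma}
\label{lem:exist}
For $x\in H$ and Lipschitz $f:J\to H$, there is a unique strong solution on $J$ with $z(0)=x$.
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{eq:comp}. Let $A_n=A_n^0+\omega I$, and solve
$z_n=x+I^\alpha(A_nz_n+f)$ in $\cC$ by Picard iteration. We have
$$
z_n(\theta t)=x+\theta^\alpha I^\alpha[(A_nz_n+f)(\theta\,\cdot)](t).
$$
Hence $\phi(t)=\|z_n(t)-z_n(\theta t)\|$ satisfies $\phi\le c_n(1-\theta)+c_nI^\alpha\phi$, with
$c_n$ independent of $\theta$, and so $z_n\in X_a$. By Lemma~\ref{lem:inv} and the injectivity
of $I^\alpha$, $z_n$ is a strong solution for the operator $A_n$.

Comparison with the zero solution bounds $z_n$ in $\cC$. Then Lemmas~\ref{lem:comp}(b) and
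\ref{lem:inv} bound $[z_n]_a$ and $t^\alpha A_n^0z_n(t)$ uniformly in $n$. For $t>0$ it follows
that $\cJ_nz_n(t)-z_n(t)\to0$ and, by \eqref{eq:Yos}, that $\{z_n(t)\}$ is relatively compact.
A constant $w\in D(A)$ is a strong solution for $A_n$ with forcing $-A_nw$. Hence
$$
\|z_n(t)-w\|\le C\|x-w\|+c_{w,f}\,t^\alpha ,
$$
which gives equicontinuity at $0$ because $D(A)$ is dense. By the Arzel\`a--Ascoli theorem, a
subsequence converges in $\cC$ to some $z\in X_a$. Dominated convergence gives
$D^\alpha z_n(t)\to D^\alpha z(t)$ for $t>0$. The inclusion follows from \eqref{eq:Yos} and the
closedness of $A$.
\end{proof}

\begin{definition}
For $x\in H$ and $f\in L^\infty(J,H)$, choose Lipschitz functions $f_n\to f$ in $L^p(J,H)$,
where $\max\{2,1/\alpha\}<p<\infty$. By \eqref{eq:comp}, the corresponding strong solutions with
initial value $x$ converge in $\cC$ to a limit that does not depend on the choice. We denote it
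by $Z(x,f)$.
\end{definition}

Estimate \eqref{eq:comp} remains true for these limits. If $A$ is linear and generates the
semigroup $Q$, then $z=Z(x,f)$ satisfies $z=x+AI^\alpha z+I^\alpha f$. This equation has a
unique continuous solution \cite{Pruss}, given by the formula used in \cite{DT,ZJ}:
\begin{equation}
\label{eq:lin}
Z(x,f)(t)=S_\alpha(t)x+\int_0^t(t-s)^{\alpha-1}T_\alpha(t-s)f(s)\,ds .
\end{equation}
Here $S_\alpha(t)=\int_0^\infty\zeta_\alpha(\theta)Q(t^\alpha\theta)\,d\theta$,
$T_\alpha(t)=\alpha\int_0^\infty\theta\zeta_\alpha(\theta)Q(t^\alpha\theta)\,d\theta$, and
$\zeta_\alpha$ is the Wright probability density.

To handle forcings that are only measurable, we cut them off shortly before the time of
observation. For $z=Z(x,f)$, $0<t\le a$, $0<\ell\le1/2$ and $s>0$, set
$$
z^{t,\ell}=Z\bigl(x,f\mathbf 1_{[0,t-\ell t]}\bigr),\qquad
O_t(z;s)=\sup_{0\le\rho\le s}\|z(t)-z(t-\rho t)\| .
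$$

\begin{lemma}
\label{lem:local}
Let $z=Z(x,f)$, with $f=0$ a.e.\ on $(t-\ell t,t)$. Then $D^\alpha z(t)\in Az(t)$ and
\begin{equation}
\label{eq:local}
O_t(z;s)\le C\,\frac{s}{\ell}\int_1^\infty O_t(z;\ell\rho)\rho^{-2-\alpha}\,d\rho,
\qquad 0<s\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the integral in \eqref{eq:local} and put $t_0=t-\ell t$. Assume first that $f$ is
Lipschitz. The function $v(\tau)=z(t_0+\tau)$ is Lipschitz on $[0,\ell t]$. By
\eqref{eq:March}, it is a strong solution with forcing
$$
\tilde f(\tau)=\int_0^\infty[z(t_0-\rho)-z(t_0)]\nu(\tau+\rho)\,d\rho .
$$
We have $\|z(t_0-\rho)-z(t_0)\|\le2O_t(z;\ell+\rho/t)$. Differentiating, replacing $\rho$ by
$\tau\rho$, and using $\tau/t\le\ell$, we obtain
$$
\tau^{1+\alpha}\|\tilde f'(\tau)\|
\le C\int_0^\infty O_t(z;\ell+\tau\rho/t)(1+\rho)^{-2-\alpha}\,d\rho\le CK .
$$
Also $\|v(\tau)-v(0)\|\le2O_t(z;\ell)\le CK$. Lemma~\ref{lem:comp}(b) gives
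$[v]_{\ell t}\le CK$, which implies \eqref{eq:local}.

In general, approximate $f$ by Lipschitz functions vanishing on $[t_0,t]$. The solutions $z_n$
converge uniformly, so \eqref{eq:local} passes to the limit. The same estimate gives
$D^\alpha z_n(t)\to D^\alpha z(t)$ by dominated convergence, and the graph of $A$ is closed.
\end{proof}

\begin{lemma}
\label{lem:Hol}
Put $\beta=(1+\alpha)/2$. Let $z=Z(x,f)$, where $\|x\|\le R$, $\|f(s)\|\le Ms^{-\alpha}$ a.e.\
and $0\le M\le R$. For $0<t\le a$, $0<\ell\le1/2$, $0<\eta\le1$ and $s>0$,
\begin{gather}
\|z\|_\cC\le CR,\qquad \sup_{[0,t]}\|z-z^{t,\ell}\|\le CM\ell^\alpha,\label{eq:cut}\\
O_t(z;s)\le C(Ms^\alpha+Rs^\beta),\label{eq:Hol}\\
\int_0^\eta O_t(z^{t,\ell};s)\nu(s)\,ds
\le C\bigl(M\log(1/\ell)+R\eta^{\beta-\alpha}\bigr),\label{eq:near}\\
t^\alpha\|D^\alpha z^{t,\ell}(t)\|\le C\bigl(M\log(1/\ell)+R\bigr).\label{eq:der}
\end{gather}
\end{lemma}

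\begin{proof}
Both parts of \eqref{eq:cut} follow from \eqref{eq:comp}. Write $O=O_t(z;\cdot)$. Let
$\kappa\ge2$ and $\kappa s\le1/2$. Apply \eqref{eq:local} to $z^{t,\kappa s}$ and use
\eqref{eq:cut}. This gives
\begin{equation}
\label{eq:iter}
O(s)\le C_1M(\kappa s)^\alpha+\frac{C_1}{\kappa}\int_1^\infty O(\kappa s\rho)\rho^{-2-\alpha}\,d\rho,
\end{equation}
with $C_1$ independent of $\kappa$. Let $\psi(s)=Ms^\alpha+Rs^\beta$, so that
$\psi(\rho s)\le\rho^\beta\psi(s)$ for $\rho\ge1$. Fix $\kappa$ with
$C_1\kappa^{\beta-1}/\beta\le1/2$. Since $O\le CR$, we can fix $C_2\ge2C_1\kappa^\alpha$,
depending only on $\alpha,a,\omega$, such that $O\le C_2\psi$ on $[1/(2\kappa),\infty)$.
If $\kappa s\le1/2$ and $O\le C_2\psi$ on $[\kappa s,\infty)$, then \eqref{eq:iter} yields
$$
O(s)\le\bigl(C_1\kappa^\alpha+C_1C_2\kappa^{\beta-1}/\beta\bigr)\psi(s)\le C_2\psi(s).
$$
Induction over the intervals $[\kappa^{-n}/2,\infty)$, $n\ge1$, proves \eqref{eq:Hol}.

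Estimate \eqref{eq:Hol} applies to $z^{t,\ell}$ as well. Inserting it in \eqref{eq:local} gives
$O_t(z^{t,\ell};s)\le Cs\psi(\ell)/\ell$ for $s\le\ell$. Hence, for all $s>0$,
$$
O_t(z^{t,\ell};s)\le C\bigl(M\min\{s^\alpha,s\ell^{\alpha-1}\}+Rs^\beta\bigr),
$$
and \eqref{eq:near} follows by integration. The left side of \eqref{eq:der} is at most
$\int_0^\infty O_t(z^{t,\ell};s)\nu(s)\,ds$. Use \eqref{eq:near} on $(0,1)$ and the bound $CR$
on $(1,\infty)$.
\end{proof}

We write $(x_n,f_n)\rightsquigarrow(x,f)$ if $x_n\to x$ in $H$, $(f_n)$ is bounded in
$L^\infty(J,H)$, and $f_n\to f$ weakly in $L^2(J,H)$.

\begin{lemma}
\label{lem:cpt}
\begin{itemize}
\item[(a)] For $R>0$ and $0<\tau<a$, the functions $Z(x,f)$ with $\|x\|\le R$ and
$\|f(s)\|\le Rs^{-\alpha}$ form a relatively compact subset of $C([\tau,a],H)$.
\item[(b)] If $(x_n,f_n)\rightsquigarrow(x,f)$, then $Z(x_n,f_n)\to Z(x,f)$ in $\cC$.
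\end{itemize}
\end{lemma}

\begin{proof}
(a) Equicontinuity follows from \eqref{eq:Hol}. By Lemma~\ref{lem:local},
\begin{equation}
\label{eq:res}
z^{t,\ell}(t)=\cJ\bigl((\omega+1)z^{t,\ell}(t)-D^\alpha z^{t,\ell}(t)\bigr).
\end{equation}
For fixed $t$ and $\ell$, these points lie in a compact set, by \eqref{eq:der} and (H$_1$).
They are within $CR\ell^\alpha$ of $z(t)$, and $\ell$ is arbitrary. So the points $z(t)$ form a
totally bounded set, and the Arzel\`a--Ascoli theorem applies.

(b) By \eqref{eq:comp} we may take $x_n=x$. The functions $w_n=Z(x,f_n)-Z(x,f)$ are
$O(t^\alpha)$ uniformly in $n$, so by (a) they form a relatively compact subset of $\cC$.
Let $w$ be the limit of a subsequence. If $A$ is linear, then $Z(0,\cdot):L^p(J,H)\to\cC$ is
bounded and linear, hence weakly continuous, and $w=0$. Otherwise $\|\cdot\|$ is the Hilbert
norm. For $v\in X_a$, \eqref{eq:March} gives $D^\alpha\|v\|^2\le2\langle D^\alpha v,v\rangle$.
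Apply this to differences of strong solutions and pass to the limit, to get
$$
\|w_n\|^2\le2I^\alpha\bigl(\omega\|w_n\|^2+\langle f_n-f,w_n\rangle\bigr).
$$
As $f_n\to f$ weakly$^*$ in $L^\infty(J,H)$, we obtain $\|w\|^2\le2\omega I^\alpha\|w\|^2$.
Thus $w=0$.
\end{proof}

\begin{definition}
For $u\in\cC$, let $\mathrm{Sel}(u)$ be the set of $f\in L^\infty(J,H)$ with $f(t)\in F(t,u)$
a.e. We call $u$ a \emph{mild solution} of \eqref{eq:sys}--\eqref{eq:nl} if \eqref{eq:nl} holds
and $u-Gu=Z(x,f)$ for some $x\in H$ and $f\in\mathrm{Sel}(u)$.

The system is \emph{finite-approximately controllable} on $J$ if, for all $u_0,u_a\in H$, all
$\epsilon>0$ and every bounded linear projection $\pi$ of finite rank, there are a control
$\mu\in U$ and a corresponding mild solution $u$ with
$$
\|u(a)-u_a\|<\epsilon,\qquad \pi u(a)=\pi u_a .
$$
The case $\pi=0$ is \emph{approximate controllability}.
\end{definition}

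\begin{lemma}[See \cite{Glick}]
\label{lem:KFG}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff locally convex space.
Every map $\mathcal K\to2^{\mathcal K}$ with closed graph and nonempty convex values has a
fixed point.
\end{lemma}


\section{Main Results}
\label{sec:3}

Besides (H$_1$), we use the following hypotheses.
\begin{itemize}
\item[(H$_2$)] One of two cases occurs.
\begin{itemize}
\item[(S)] $B$ has dense range, and $A$ is superlinear:
\begin{equation}
\label{eq:super}
\inf_{y\in Ax}\frac{\|y\|}{\|x\|}\to\infty\qquad\text{as }\|x\|\to\infty,\ x\in D(A).
\end{equation}
Moreover, $m\ge1$ is a number such that $\|x\|^m\le c(1+\|y\|)$ for some $c$ and all $y\in Ax$.
(For $m>1$ this inequality implies \eqref{eq:super}. For $m=1$ it follows from
\eqref{eq:super}.)
\item[(L)] $A$ is linear and $S_\alpha(a)B$ has dense range. In this case we put $m=1$.
\end{itemize}
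\item[(H$_3$)] $F$ has closed convex values and is bounded on bounded sets, and
$\mathrm{Sel}(u)\ne\emptyset$ for all $u\in\cC$. For all $t\in J$ and $\zeta\in H$, the function
$u\mapsto\sup_{y\in F(t,u)}\langle y,\zeta\rangle$ is upper semi-continuous. There are $c>0$ and
$0\le r<m$ such that
$$
t^\alpha\|y\|\le c\Bigl(1+\sup_{s\in J}s^\alpha\|u(s)\|^r\Bigr)
\qquad\text{for all }t\in J,\ u\in\cC,\ y\in F(t,u).
$$
\item[(H$_4$)] $G$ has bounded range, $\{(Gu)(t):u\in\cC\}$ is relatively compact for each
$t\in J$, and $I-G$ is a homeomorphism of $\cC$. (The last property holds if $G$ is a strict
contraction.)
\item[(H$_5$)] $h$ is continuous. The set $h(\mathcal U)$ is relatively compact whenever
$\mathcal U\subset\cC$ is bounded and $(I-G)\mathcal U$ is relatively compact in
$C([\tau,a],H)$ for every $\tau\in(0,a)$. In case (L), $h$ is also bounded on each set
$\{u:\sup_tt^\alpha\|u(t)\|\le R\}$.
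\end{itemize}

\begin{remark}
\label{rem:hyp}
Let $\Gamma_a=S_\alpha(a)BB^*S_\alpha^*(a)$. By the spectral theorem,
$\lambda(\lambda I+\Gamma_a)^{-1}$ converges strongly, as $\lambda\to0^+$, to the orthogonal
projection onto $\ker\Gamma_a$. So the range condition in (L) is exactly the second of the two
resolvent conditions of \cite{DT}. It is necessary for approximate controllability when $F$,
$G$ and $h$ vanish.

The growth bound in (H$_3$) allows terms of size $\|u(t)\|^r$, $\int_0^t\|u(s)\|^rds$, and
$\|u(\delta(t))\|^r$ with $c't\le\delta(t)\le t$ for some $c'>0$. Bounded terms may contain
arbitrary delays.

In case (S), (H$_5$) holds for every completely continuous $h$. By (H$_4$), it also holds for
$h(u)=h_0(u(t_1),\dots,u(t_n))$ with $t_i>0$ and any continuous $h_0$. In case (L), it holds if
the former $h$ is bounded, as in \cite{DT}, or if $h_0$ is bounded on bounded sets.
\end{remark}

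\begin{remark}
\label{rem:G}
Let $A$ generate a bounded compact analytic semigroup, with $0\in\rho(A)$, and let $\sigma$ be
continuous with $0\le\sigma(t)\le t$. The mild formulation of \eqref{eq:DT} in \cite{DT} reads
$u-Gu=Z(u(0),\bar f)$, where $\bar f$ is a selection of the integral term and
\begin{equation}
\label{eq:G}
\begin{split}
(Gu)(t)={}&g(t,u(\sigma(t)))-S_\alpha(t)g(0,u(0))\\
&+\int_0^t(t-s)^{\alpha-1}AT_\alpha(t-s)g(s,u(\sigma(s)))\,ds .
\end{split}
\end{equation}
Suppose that $(-A)^pg:J\times H\to H$ is bounded and Lipschitz with a small constant, for some
$p\in(0,1)$. We have $\|(-A)^\theta T_\alpha(t)\|\le c_\theta t^{-\alpha\theta}$ for
$0<\theta<1$ \cite{ZJ}. Hence $G$ is a strict contraction and $(Gu)(t)$ is bounded in
$D((-A)^{p/2})$, uniformly in $u$ and $t$. So (H$_4$) holds.
\end{remark}

We define a second norm on $H$ by $|x|=\|x\|$ in case (S) and $|x|=\|\cJ x\|$ in case (L).
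In both cases $|x|\le\|x\|$. For a fixed $\gamma\in(0,1)$ and for $R\ge2$, put
$$
\cD_R=\bigl\{(x,f)\in H\times L^\infty(J,H):\ |x|\le R,\ \|f(t)\|\le R^\gamma t^{-\alpha}
\text{ a.e.}\bigr\}.
$$
From now on $C$ may depend on $\gamma$ and on the data of the system, but not on $R$. Our first
theorem describes the terminal state for large initial values.

\begin{theorem}
\label{thm:term}
Assume (H$_1$) and (H$_2$). There are a linear isomorphism $\Theta$ of $H$ and maps
$N_R:\cD_R\to H$ with the following properties, where $(x,f)\in\cD_R$ and $z=Z(x,f)$.
\begin{itemize}
\item[(a)] $t^\alpha\|z(t)\|^m\le CR$ for $t\in J$.
\item[(b)] $\|z(a)-\cJ(\Theta x+N_R(x,f))\|\le CR^{\gamma-1}$, and the left side vanishes if $f=0$.
\item[(c)] $N_R$ has relatively compact range and is continuous along $\rightsquigarrow$.
Moreover, $\sup_{\cD_R}\|N_R\|=o(R)$ as $R\to\infty$.
\item[(d)] $\|\cJ(\Theta x_1+y)-\cJ(\Theta x_2+y)\|\le C|x_1-x_2|$ for all $x_1,x_2,y\in H$, and
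$B(U)$ is dense in $(H,|\cdot|)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:Hol} with $M=R^\gamma$ and $\ell=R^{-1/\alpha}$, so that
$M\ell^\alpha=R^{\gamma-1}$ and $M\log(1/\ell)=o(R)$. Put $\hat z=z^{a,\ell}$ and
$$
W(x,f)=(\omega+1)\hat z(a)-D^\alpha\hat z(a).
$$
By \eqref{eq:res} and \eqref{eq:comp},
\begin{equation}
\label{eq:W}
\hat z(a)=\cJ W(x,f),\qquad \|z(a)-\hat z(a)\|\le CR^{\gamma-1},
\end{equation}
and $\hat z=z$ if $f=0$. By \eqref{eq:March}, $W(x,f)=k(a)x+K(x,f)$, where
\begin{equation}
\label{eq:K}
K(x,f)=(\omega+1-k(a))\hat z(a)-a^{-\alpha}\int_0^1[\hat z(a)-\hat z(a-sa)]\nu(s)\,ds .
\end{equation}

\emph{Step 1.} On $\{(x,f)\in\cD_R:\|x\|\le R\}$, the map $K$ has relatively compact range and
is continuous along $\rightsquigarrow$. Indeed, if we restrict the integral in \eqref{eq:K} to
$[\eta,1-\eta]$, the resulting map has both properties, by Lemma~\ref{lem:cpt}. By
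\eqref{eq:local} and \eqref{eq:cut}, $\|\hat z(a)-\hat z(a-sa)\|\le CR\min\{s/\ell,1\}$. So, for
fixed $R$, these maps converge uniformly to $K$ as $\eta\to0$.

\emph{Step 2.} Case (S). Take $\Theta=k(a)I$ and $N_R=K$. Then (b) is \eqref{eq:W}, and (d) holds
because $\cJ$ is nonexpansive. For $0<t\le a$, Lemmas~\ref{lem:local} and \ref{lem:Hol} show that
$Az^{t,\ell}(t)$ contains an element of norm at most $CRt^{-\alpha}$, and that
$\|z(t)-z^{t,\ell}(t)\|\le C$. The coercivity inequality in (S) gives (a).

By \eqref{eq:super}, for every $\eta>0$ there is $c_\eta$ such that
$\|w\|\le\eta\|y\|+c_\eta$ whenever $y\in Aw$. The same two facts therefore give
$t^\alpha\|z(t)\|\le C(\eta R+c_\eta+1)$. Hence
$$
\chi(R):=R^{-1}\sup_{(x,f)\in\cD_R}\ \sup_{t\in J}\,t^\alpha\|Z(x,f)(t)\|\to0
\qquad\text{as }R\to\infty .
$$
Cutting off $f$ preserves $\cD_R$, so $\|\hat z(t)\|\le\chi(R)Rt^{-\alpha}$. We split the integral
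in \eqref{eq:K} at $\eta\in(0,1)$. On $(0,\eta)$ we use \eqref{eq:near}. On $(\eta,1)$ we use the
last bound, which is integrable at $t=0$. The result is
$$
\|K(x,f)\|\le C\bigl(R^\gamma\log R+R\eta^{\beta-\alpha}+\eta^{-1-\alpha}\chi(R)R\bigr),
$$
with $C$ independent of $\eta$. Divide by $R$, let $R\to\infty$, and then let $\eta\to0$.
Together with Step~1 this proves (c).

\emph{Step 3.} Case (L). Put $\Theta(t)=((\omega+1)I-A)S_\alpha(t)$ for $t>0$.
Lemmas~\ref{lem:local} and \ref{lem:Hol}, with $f=0$, give $\|\Theta(t)\|\le Ct^{-\alpha}$.
Since $S_\alpha(t)$ commutes with $\cJ$,
\begin{equation}
\label{eq:fact}
S_\alpha(t)=\Theta(t)\cJ=\cJ\Theta(t),\qquad \|S_\alpha(t)x\|\le Ct^{-\alpha}|x| .
\end{equation}
Take $\Theta=\Theta(a)=W(\cdot,0)$. By Step~1, $\Theta-k(a)I$ is compact, so $\Theta$ is a
Fredholm operator of index zero. Its range is closed and contains the dense range of
$S_\alpha(a)B$. Hence $\Theta$ is an isomorphism, and $\cJ B=\Theta^{-1}S_\alpha(a)B$ has dense
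range. With \eqref{eq:fact}, this proves (d).

Take $N_R(x,f)=W(0,f)=K(0,f)$. By linearity $W=\Theta x+N_R$, so (b) is \eqref{eq:W}.
Lemma~\ref{lem:Hol}, with $x=0$ and $R$ replaced by $M$, gives $\|Z(0,f)\|_\cC\le CR^\gamma$ and
$\|N_R\|\le CR^\gamma\log R$. Now (a) follows from \eqref{eq:fact}, and (c) from Step~1.
\end{proof}

\begin{theorem}
\label{thm:main}
If $0<\alpha<1$ and (H$_1$)--(H$_5$) hold, then system \eqref{eq:sys}--\eqref{eq:nl} is
finite-approximately controllable on $J$.
\end{theorem}

\begin{proof}
Fix $u_0$, $u_a$, $\pi$, $\epsilon\in(0,1)$ and $\gamma\in(r/m,1)$. Let $V$ be the closed unit
ball of $\pi(H)$, and let $\varrho:\pi(H)\to V$ be the radial retraction. We look for a fixed point
$(x,f,e)$, where $e\in V$ is a correction of the target. Using the selection $f$ as an unknown is a
standard way of keeping convex values, see for instance \cite{JAM}.

\emph{Step 1.} Smoothing the target. The set
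$$
\mathcal T=\overline{\{u_a+e-(Gu)(a):e\in V,\ u\in\cC\}}
$$
is compact, so $\cJ_n\to I$ uniformly on it. Fix a large $n$ and put $Y(w)=\cJ_nw-A_n^0w$. The map
$Y$ is continuous and, by \eqref{eq:Yos},
\begin{equation}
\label{eq:Y}
\|\cJ Y(w)-w\|\le\epsilon\qquad\text{for }w\in\mathcal T .
\end{equation}

\emph{Step 2.} Choice of $R$. With $(x,f,e)\in\cD_R\times V$ we associate
\begin{gather*}
z=Z(x,f),\qquad u=(I-G)^{-1}z,\qquad w=u_a+e-(Gu)(a)\in\mathcal T,\\
x^*=\Theta^{-1}\bigl(Y(w)-N_R(x,f)\bigr).
\end{gather*}
Since $G$ has bounded range and $r<m$, Theorem~\ref{thm:term}(a) gives
$$
s^\alpha\|u(s)\|^r\le Cs^\alpha\bigl(1+(Rs^{-\alpha})^{r/m}\bigr)\le CR^{r/m}.
$$
The compact set $Y(\mathcal T)$ does not depend on $R$. By (H$_3$) and
Theorem~\ref{thm:term}(c), we can thus fix $R$ so large that $R^{\gamma-1}\le\epsilon$ and,
on all of $\cD_R\times V$,
\begin{equation}
\label{eq:R}
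\|x^*\|\le R-1,\qquad t^\alpha\|y\|\le R^\gamma\quad\text{for }t\in J,\ y\in F(t,u).
\end{equation}

\emph{Step 3.} Choice of the control. Put $\tilde h(u)=h(u)+(Gu)(0)$ and
$d=x^*+\tilde h(u)-u_0$. We claim that, as $(x,f,e)$ ranges over $\cD_R\times V$, the vectors
$\tilde h(u)$ are bounded and the vectors $d$ form a totally bounded set for $|\cdot|$.
The vectors $x^*$ lie in a compact set, by Theorem~\ref{thm:term}(c). In case (S), so do the
vectors $\tilde h(u)$, by \eqref{eq:cut}, Lemma~\ref{lem:cpt}(a), (H$_4$) and (H$_5$). In case (L)
they are bounded, by Theorem~\ref{thm:term}(a), (H$_4$) and (H$_5$), and bounded sets are totally
bounded for $|\cdot|$ because $\cJ$ is compact. This proves the claim.

By Theorem~\ref{thm:term}(d) there are $\mu^1,\dots,\mu^l\in U$ such that every $d$ satisfies
$|d-B\mu^i|<\epsilon$ for some $i$. Define
$$
\lambda_i=\max\{\epsilon-|d-B\mu^i|,0\},\qquad
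\mu=\frac{\sum_i\lambda_i\mu^i}{\sum_i\lambda_i},\qquad
x'=u_0+B\mu-\tilde h(u).
$$
Then
\begin{equation}
\label{eq:close}
|x'-x^*|=|B\mu-d|\le\epsilon ,
\end{equation}
so $|x'|\le R$ by \eqref{eq:R}. Moreover $\|x'\|\le R'$ on $\cD_R\times V$, for some $R'\ge R$.

\emph{Step 4.} The fixed point. Consider only the triples with $\|x\|\le R'$. For these, $u$ stays
in a bounded subset of $\cC$, so the sets $F(t,u)$ lie in a ball of some radius $M'$ about $0$.
By Lemma~\ref{lem:cpt}(a), (H$_4$) and (H$_5$), the corresponding vectors $x'$ form a relatively
compact set. Its closed convex hull $\mathcal K_1$ is compact and is contained in
$\{x:|x|\le R,\ \|x\|\le R'\}$. The set
$$
\mathcal K_2=\bigl\{f\in L^2(J,H):\|f(t)\|\le\min\{M',R^\gamma t^{-\alpha}\}\text{ a.e.}\bigr\}
$$
is convex, and it is compact and metrizable in the weak topology. On
$\mathcal K=\mathcal K_1\times\mathcal K_2\times V$ define
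$$
\Phi(x,f,e)=\{x'\}\times\mathrm{Sel}(u)\times\bigl\{\varrho\bigl(e+\pi(u_a-u(a))\bigr)\bigr\}.
$$
By (H$_3$) and \eqref{eq:R}, its values are nonempty convex subsets of $\mathcal K$.

By Lemma~\ref{lem:cpt}(b), Theorem~\ref{thm:term}(c), (H$_4$) and (H$_5$), the function $u$ and
the first and third components of $\Phi$ are continuous on $\mathcal K$. For the second component,
let $u_n\to u$ in $\cC$, and let $f_n'\in\mathrm{Sel}(u_n)$ converge weakly to $f'$. By Mazur's
lemma, suitable convex combinations of the tails of $(f_n')$ converge to $f'$ a.e. Hence, for
a.e.\ $t$ and all $\zeta\in H$,
$$
\langle f'(t),\zeta\rangle\le\limsup_{n\to\infty}\sup_{y\in F(t,u_n)}\langle y,\zeta\rangle
\le\sup_{y\in F(t,u)}\langle y,\zeta\rangle .
$$
As $F(t,u)$ is closed and convex, $f'\in\mathrm{Sel}(u)$. So $\Phi$ has closed graph, and
Lemma~\ref{lem:KFG} provides a fixed point $(x,f,e)$. At this point $f\in\mathrm{Sel}(u)$ and
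$$
u(0)+h(u)=x+\tilde h(u)=u_0+B\mu .
$$
Thus $u$ is a mild solution with control $\mu$.

\emph{Step 5.} The terminal error. We have $\Theta x^*+N_R(x,f)=Y(w)$ and $x=x'$. By
Theorem~\ref{thm:term}(b) and (d), \eqref{eq:close} and \eqref{eq:Y},
$$
\|u(a)-u_a-e\|=\|z(a)-w\|\le CR^{\gamma-1}+C|x-x^*|+\|\cJ Y(w)-w\|\le C_*\epsilon,
$$
where $C_*$ does not depend on $\epsilon$. Suppose that $C_*\|\pi\|\epsilon<1$. The vector
$e+\pi(u_a-u(a))=\pi(u_a+e-u(a))$ has norm at most $C_*\|\pi\|\epsilon$, so $\varrho$ leaves it
unchanged. The fixed point equation says that it equals $e$. Therefore $\pi u(a)=\pi u_a$ and
$\|u(a)-u_a\|\le C_*(1+\|\pi\|)\epsilon$. Since $\epsilon$ can be taken arbitrarily small, the
proof is complete.
\end{proof}

Without the perturbations, the reachable set can be identified.

\begin{theorem}
\label{thm:exact}
Let $0<\alpha<1$, and assume (H$_1$) and \eqref{eq:super}. Then, for every $a>0$,
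$$
\{Z(x,0)(a):x\in H\}=D(A).
$$
\end{theorem}

\begin{proof}
The left side is contained in $D(A)$ by Lemma~\ref{lem:exist}. Conversely, let $y\in Aw$.
Case (S) holds with $m=1$ and $B=I$. By Theorem~\ref{thm:term}(c), for large $R$ the map
$$
x\mapsto\Theta^{-1}\bigl((\omega+1)w-y-N_R(x,0)\bigr)
$$
is a continuous compact self-map of the ball $\|x\|\le R$. It has a fixed point $x$ by Schauder's
theorem. Theorem~\ref{thm:term}(b) gives $Z(x,0)(a)=\cJ((\omega+1)w-y)=w$.
\end{proof}

\begin{proposition}
\label{prop:sharp}
Let $a>0$. Approximate controllability can fail, with $B=I$, $G=0$ and $h=0$, after any one of
the following changes in Theorem~\ref{thm:main}:
\begin{itemize}
\item[(i)] $\alpha=1$ is allowed in case (S);
\item[(ii)] $r=m$ is allowed, for any given $\alpha\in(0,1)$ and $m\ge1$;
\item[(iii)] \eqref{eq:super} is dropped from (S), for any given $\alpha\in(0,1)$.
\end{itemize}
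\end{proposition}

\begin{proof}
(i) Take $H=\mathbb R$, $Ax=-x^3$ and $F=\{0\}$. Then $|u(a)|\le(2a)^{-1/2}$.

(ii) The entire function $E_\alpha$ has finite order, and
$E_\alpha(-s)\sim1/(\Gamma(1-\alpha)s)$ as $s\to+\infty$ \cite{Pod}. So it is not the exponential
of a polynomial, and it has a zero by Hadamard's theorem. Choose $\zeta\in\mathbb C$ with
$E_\alpha(\zeta a^\alpha)=0$. On the real Hilbert space $H=\mathbb C$ take
$$
Ax=-\|x\|^{m-1}x,\qquad F(t,u)=\bigl\{\|u(t)\|^{m-1}u(t)+\zeta u(t)\bigr\}.
$$
Case (S) holds if $m>1$. Case (L) holds if $m=1$, since $S_\alpha(a)$ is then a positive multiple
of $I$. As $A$ is continuous, every mild solution satisfies
$u=u(0)+I^\alpha(Au+f)=u(0)+\zeta I^\alpha u$. Hence $u(a)=E_\alpha(\zeta a^\alpha)u(0)=0$.

(iii) Take $A=\zeta I$ with the same $\zeta\ne0$, $m=1$ and $F=\{0\}$. Again $u(a)=0$.
\end{proof}

We finally return to the exact setting of \cite{DT}, where $\alpha=1$ is allowed and the state
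lies in $H_q=D((-A)^q)$. For bounded nonlinearities, the classical resolvent argument based on
\cite{BM} already shows that the condition on $B_1$ is superfluous. We read $h(u)$ and $\mu_2$ in
the initial condition as independent of $t$. Each assumption below is made, or used in the proofs,
in \cite{DT}.

\begin{proposition}
\label{prop:DT}
Let $0<\alpha\le1$, $0<q<1$, and let $A$ be as in Remark~\ref{rem:G}. Suppose that $u_0\in H_q$,
that $B_2:U\to H_q$ is bounded, and that $h:\cC\to H_q$ is completely continuous with bounded
range. Suppose also that \eqref{eq:G} defines a strict contraction of $C(J,H_q)$ with bounded
range, and that for some $\mu_1$ the integral term of \eqref{eq:DT} has a bounded measurable
selection $\bar f$. If $S_\alpha(a)B_2$ has dense range in $H$, then the terminal states of
\eqref{eq:DT} are dense in $H$.
\end{proposition}

\begin{proof}
Keep $\mu_1$ fixed, put $B=B_2$, and define $Z$ by \eqref{eq:lin}, with $S_1=T_1=Q$. The map
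$x\mapsto u_x=(I-G)^{-1}Z(x,\bar f)$ is Lipschitz from $H_q$ to $C(J,H_q)$. Given $u_a\in H$, put
\begin{gather*}
P(x)=u_a-S_\alpha(a)[u_0-h(u_x)]-Z(0,\bar f)(a)-(Gu_x)(a),\\
\mu_\lambda(x)=B^*S_\alpha^*(a)(\lambda I+\Gamma_a)^{-1}P(x).
\end{gather*}
The vectors $u_a-P(x)$ are bounded in $H_q$, so $P(H_q)$ is relatively compact in $H$. Therefore
$x\mapsto u_0-h(u_x)+B\mu_\lambda(x)$ is completely continuous on $H_q$ and has bounded range.
By Schauder's theorem it has a fixed point $x$. Then $u_x$ is a mild solution, and
$$
u_a-u_x(a)=\lambda(\lambda I+\Gamma_a)^{-1}P(x).
$$
By Remark~\ref{rem:hyp}, the operators on the right tend to zero uniformly on compact sets as
$\lambda\to0^+$.
\end{proof}

\begin{remark}
In \cite{DT} both controls aim at the same residual $P$, through two resolvents $\mathcal R_1$
and $\mathcal R_2$. The terminal error is then $(\lambda\mathcal R_1+\lambda\mathcal R_2-I)P$, and
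the term $-P$ is missing from the computation given there. Using one control, as above, avoids
this difficulty.
\end{remark}


\section{An Example}
\label{sec:4}

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $0<\alpha<1$, $a>0$ and
$p\ge2$. Consider
\begin{multline}
\label{eq:ex1}
\frac{\partial^\alpha u}{\partial t^\alpha}(\xi,t)\in
\bigl[\operatorname{div}(|\nabla u|^{p-2}\nabla u)+u-u^3\bigr](\xi,t)+c_0u(\xi,t/2)\\
+\operatorname{Sgn}u(\xi,|\sin t|)+\int_0^tb(t,s)\|u(\cdot,s)\|_{L^2}\,u(\xi,s)\,ds,
\end{multline}
\begin{equation}
\label{eq:ex2}
u(\xi,0)+\sum_{i=1}^nc_iu(\xi,t_i)=u_0(\xi)+\mu(\xi),\qquad
u=0\ \text{ on }\partial\Omega\times(0,a].
\end{equation}
Here $0<t_1<\dots<t_n\le a$, the real constants $c_0,\dots,c_n$ are arbitrary, $b$ is continuous,
and $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$.

Take $H=U=L^2(\Omega)$, $B=I$, $G=0$ and $A=I-\partial\varphi$, where
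$$
\varphi(w)=\int_\Omega\Bigl(\frac1p|\nabla w|^p+\frac14w^4\Bigr)d\xi
\quad\text{for }w\in W_0^{1,p}(\Omega)\cap L^4(\Omega),
$$
and $\varphi=+\infty$ elsewhere. This function is convex and lower semi-continuous, has dense
domain, and is minimal at $0$. So $A-I$ is densely defined and $m$-dissipative \cite{Barbu}, and
$0\in A0$. For $y\in\partial\varphi(w)$ we have $\varphi(w)\le\langle y,w\rangle$. Hence
$\|\cJ v\|^2+\varphi(\cJ v)\le\|v\|^2$, and $\cJ$ is compact by Rellich's theorem. For $y\in Aw$
the same inequality gives
$$
\|y\|\,\|w\|\ge\varphi(w)-\|w\|^2\ge\frac{\|w\|^4}{4|\Omega|}-\|w\|^2 .
$$
Thus (H$_1$) holds, and so does case (S) with $m=3$.

The last three terms of \eqref{eq:ex1} define $F$. Two of them are continuous and single-valued.
The sign term is bounded, has closed convex values and a measurable selection, and its support
function is upper semi-continuous by Fatou's lemma. By Remark~\ref{rem:hyp}, (H$_3$) holds with
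$r=2<3$, and (H$_5$) holds too. Theorem~\ref{thm:main} shows that \eqref{eq:ex1}--\eqref{eq:ex2}
is finite-approximately controllable on $J$.

Now let $p=2$ and $d\le3$, and drop $F$ and $h$. We obtain the fractional Allen--Cahn equation
$D_t^\alpha u=\Delta u+u-u^3$, and $H^2(\Omega)\cap H^1_0(\Omega)\subset D(A)$. By
Theorem~\ref{thm:exact}, every function in this space is the value at time $a$ of a solution with
initial value in $L^2(\Omega)$, however large $a$ is. For $\alpha=1$, in contrast, the inequality
$\frac12\frac{d}{dt}\|u\|^2\le\|u\|^2-\|u\|^4/|\Omega|$ forces
$\|u(a)\|^2\le|\Omega|/(1-e^{-2a})$.

The same verification of (H$_1$) and (S) applies to the Dirichlet $p$-Laplacian alone, with $p>2$
and $m=p-1$. It also applies to the porous medium operator $\Delta(|u|^{m-1}u)$ with $m>1$, taking
$H=H^{-1}(\Omega)$ and $\varphi(w)=\frac1{m+1}\int_\Omega|w|^{m+1}d\xi$.


\section{Conclusion}
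\label{sec:conc}

Under (H$_1$)--(H$_5$) and for $0<\alpha<1$, a control in the nonlocal condition suffices for
finite-approximate controllability. The principal operator may be superlinear and multi-valued,
and the perturbation may have any growth order below its order of coercivity. This range of
exponents is optimal. In the superlinear case the proof does not compare the system with a linear
one. It uses the contribution of the initial value to the Caputo derivative at the terminal time.

Several questions remain open here. Our controls come from fixed point theorems, and we prove
neither uniqueness of the initial value in Theorem~\ref{thm:exact} nor uniqueness of the solution
for a given control. We do not know how far the density of the range of $B$ can be weakened in
case (S). It would also be of interest to treat sublinear operators, such as the $p$-Laplacian
with $p<2$, and neutral inclusions in which a nonlinear $A$ acts on $u$ instead of $u-Gu$.


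\end{document}
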